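\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{Dead Zones and Flat Minima in Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient descent can settle only at minima where the largest Hessian eigenvalue is below a level $\Lambda$ set by the step size. For two-layer ReLU networks this kind of flatness is known to be a weak guarantee: it suffers the curse of dimensionality on the ball and permits memorization on the sphere. We determine for which activations flatness does imply generalization, within a class containing the common ones. If the activation has a \emph{dead zone}, meaning that it vanishes on an interval or in one tail, flat minima can memorize arbitrarily many labels. Otherwise, all flat networks of all widths generalize at the rate $n^{-1/2}$, up to logarithms, under every input distribution. Thus ReLU, GELU and the logistic function fail, while leaky ReLU, ELU and tanh succeed with a sample size polynomial in the dimension $d$. For leaky ReLU with slope $\alpha$, the worst-case generalization gap is $\Lambda d/\sqrt{\alpha^3n}$ up to logarithms, whenever $\Lambda/\alpha$ is at most polynomial in $d$.
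\end{abstract}

\section{Introduction}
\label{sec-intro}

The idea that flat minima of the training loss generalize well goes back to \citet{Hochreiter:1997}. One measure of flatness, the largest eigenvalue of the Hessian, is tied directly to the training algorithm. A minimum is linearly stable for gradient descent only if this eigenvalue is at most two divided by the step size \citep{Wu:2018}, and in practice the eigenvalue stays near or below that level throughout training \citep{Cohen:2021}. Flatness is not necessary for generalization \citep{Dinh:2017}. Whether it is sufficient, with no restriction on the width and no explicit regularization, is a basic question about overparameterized networks.

The question has been studied mainly for two-layer ReLU networks. \citet{Mulayoff:2021} and \citet{Nacson:2023} showed that flatness bounds a weighted variation norm whose weight vanishes at the edge of the data, and \citet{Qiao:2024} deduced generalization in the interior of a univariate design. On the whole domain the findings are largely negative. For uniform inputs on the $d$-dimensional ball, \citet{Liang:2025} placed the worst-case generalization gap between $n^{-2/(d+1)}$ and $n^{-1/(2d+4)}$, up to logarithms. \citet{Liang:2026} related the gap to the geometry of the input distribution. They also showed that arbitrary labels on the sphere can be interpolated by a flat minimum, which rules out any distribution-free bound. For the trace of the Hessian, a stronger constraint associated with stochastic gradients, there are positive results for networks without biases \citep{Wu:2023, Wen:2023}, but memorization returns once biases are allowed \citep{Wen:2023}; see also \citet{Vardhan:2026} on multi-index models. To our knowledge, it has remained open whether the largest eigenvalue alone gives a distribution-free guarantee for any standard activation, or a sample size polynomial in $d$.

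In this article we answer both questions. The negative results come from neurons that cut off a few extreme observations and are silent on the rest, so that they add almost no curvature. Such neurons exist when the activation vanishes on an interval or in a tail. We prove that, within a broad class of activations, this is the only obstruction. Without it, a neuron pays for the observations on both sides of its cut, and flat networks generalize at the root-$n$ rate, up to logarithms. No moment, support or density condition on the inputs is needed. For leaky ReLU we also find the dependence on all four parameters $n$, $d$, $\Lambda$ and $\alpha$. The verdict does not depend on the function class: leaky ReLU networks represent the same functions as ReLU networks, and tanh networks the same functions as logistic networks.

Section~\ref{sec-general} proves the dichotomy. Section~\ref{sec-leaky} gives the matching bounds for leaky ReLU. Section~\ref{sec-illustration} applies the results to common activations, and Section~\ref{sec-discussion} discusses their scope.

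\section{Flatness with a General Activation}
\label{sec-general}

Let $(x_i,y_i)$, $i=1,\dots,n$, with $n\ge3$, be independent draws from a distribution $P$ on $\R^d\times[-1,1]$, and let $P_n$ be the empirical distribution. We write $\|\cdot\|$ for the norm of $L^2(P)$, and $\|\cdot\|_n$ and $\ip{\cdot}{\cdot}_n$ for the norm and inner product of $L^2(P_n)$. A two-layer network with activation $\sigma$, and its training loss, are
\[
f_\theta(x)=\beta+\sum_{k=1}^K v_k\,\sigma(z_k(x)),\qquad z_k(x)=w_k^\top x+b_k,\qquad
L(\theta)=\tfrac12\|f_\theta-y\|_n^2 .
\]
Let $V(K)$ be the larger of $d+1$ and the pseudo-dimension of the networks of width at most $K$ on $\R^d$.

\begin{assumption}[Regularity]\label{asm-reg}
The activation is $\kappa$-Lipschitz and not identically zero. Finitely many points divide the line into intervals on which $\sigma$ is monotone and $C^2$, with $|\sigma''|\le\kappa$. Moreover, $V(K)<\infty$ for all $K$.
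\end{assumption}

\begin{assumption}[Simple crossing]\label{asm-cross}
The activation has at most one isolated zero $\zeta$. At $\zeta$, its two one-sided derivatives are nonzero and have the same sign.
\end{assumption}

\noindent All activations listed in Section~\ref{sec-illustration} satisfy both conditions. We say that $\sigma$ has a \emph{dead zone} if it vanishes on an open interval, or if $\sigma(z)\to0$ as $z\to-\infty$ or as $z\to+\infty$.

For $\Lambda\ge1$, let $\Theta(\Lambda)$ be the set of parameters, of any width, such that $\sigma$ is $C^2$ near every $z_k(x_i)$ and
\[
\lmax\big(\nabla^2L(\theta)\big)\le\Lambda,\qquad L(\theta)\le1 .
\]
The second requirement is mild, since the zero function has loss at most $1/2$. Stationarity is not required. Values $\Lambda<1$ are vacuous because $\partial^2L/\partial\beta^2=1$.

Write $[t]_B$ for the truncation of $t$ to $[-B,B]$. Predictions are truncated to the range of the labels, which can only lower the error, and are scored by $\ell_f(x,y)=([f(x)]_1-y)^2$. The worst-case generalization gap of flat networks is
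\[
\Gamma_n=\sup_P\ \E\sup_{\theta\in\Theta(\Lambda)}\big|(P-P_n)\,\ell_{f_\theta}\big|\ \in[0,4],
\]
with outer expectations where needed.

\subsection{The Main Result}

\begin{theorem}\label{thm-main}
Under Assumptions~\ref{asm-reg} and~\ref{asm-cross}, there is a constant $C$, depending only on $\sigma$, for which the following holds.
\begin{enumerate}
\item[(a)] Suppose that $\sigma$ has a dead zone. Then any labels in $[-1,1]$ at any $n$ distinct points of the unit sphere are interpolated by a network in $\Theta(1+C/n)$. Consequently, $\Gamma_n\ge1$ whenever $d\ge2$, $\Lambda>1$ and $n\ge C/(\Lambda-1)$.
\item[(b)] Suppose that $\sigma$ has no dead zone. Then, for all $d$, $n$ and $\Lambda$,
\[
\Gamma_n\le C\sqrt{\frac{\big\{\Lambda^2d^2\,V(1)+V(\lceil C\Lambda d^2\rceil)\big\}\log^3n}{n}} .
\]
\end{enumerate}
\end{theorem}

\noindent For fixed $d\ge2$ and $\Lambda>1$ there is therefore no intermediate behavior. Part (a) extends the ReLU construction of \citet{Liang:2026} and is the easy direction. Part (b) is the main contribution.

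\subsection{Auxiliary Lemmas}

We use two standard facts about a class $\mathcal G$ of functions with values in $[-1,1]$ and pseudo-dimension at most $V\ge1$.
\begin{enumerate}
\item[(F1)] On any $n$ points and for $0<t\le1$, the class has a $t$-cover in the supremum norm of size at most $(Cn/t)^V$ \citep[Theorem~12.2]{Anthony:1999}.
\item[(F2)] There is an absolute constant $C_0\ge1$ such that, with probability at least $1-n^{-2}$, all $g\in\mathcal G$ satisfy
\[
\|g\|^2\le2\|g\|_n^2+\gamma,\qquad \|g\|_n^2\le2\|g\|^2+\gamma,\qquad\text{where }\gamma=C_0V(\log n)/n .
\]
This is the relative deviation bound of \citet{Haussler:1992}, applied to $g_+^2$ and $g_-^2$.
\end{enumerate}
Pseudo-dimension does not increase under composition with a fixed monotone function, or under multiplication by a fixed nonnegative function.

Our first lemma collects what the upper bounds need from the Hessian. Testing the Hessian against chosen directions is the method of \citet{Mulayoff:2021}.

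\begin{lemma}\label{lem-hessian}
Let $\theta\in\Theta(\Lambda)$.
\begin{enumerate}
\item[(i)] For every function $\varphi$, $\sum_k\ip{\sigma(z_k)}{\varphi}_n^2\le\Lambda\|\varphi\|_n^2$. In particular, $|\sigma(z_k(x_i))|\le\sqrt{n\Lambda}$ for all $i,k$.
\item[(ii)] If $P_n\sigma'(z_k)\ge a>0$ for all $k$ in a set $\mathcal J$, then $\sum_{k\in\mathcal J}v_k^2\le2\Lambda/a^2+2\sup|\sigma''|^2/a^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The block of $\nabla^2L$ indexed by the outer weights is the Gram matrix of the functions $\sigma(z_k)$ in $L^2(P_n)$. Its largest eigenvalue is at most $\Lambda$, which is (i). Its diagonal gives $\|\sigma(z_k)\|_n^2\le\Lambda$.

The block indexed by the hidden biases has entries
\[
v_kv_l\ip{\sigma'(z_k)}{\sigma'(z_l)}_n+\one\{k=l\}\,v_k\ip{f_\theta-y}{\sigma''(z_k)}_n .
\]
Evaluate its quadratic form at the vector $(v_k\one\{k\in\mathcal J\})_k$, and put $S=\sum_{\mathcal J}v_k^2$ and $\kappa_2=\sup|\sigma''|$. Since $\|f_\theta-y\|_n\le\sqrt2$,
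\[
\Lambda S\ \ge\ \Big\|\sum_{\mathcal J}v_k^2\sigma'(z_k)\Big\|_n^2-\sqrt2\,\kappa_2S^{3/2}\ \ge\ a^2S^2-\sqrt2\,\kappa_2S^{3/2}.
\]
Now (ii) follows from $\sqrt2\,\kappa_2\sqrt S\le a^2S/2+\kappa_2^2/a^2$.
\end{proof}

Part (i) bounds an operator norm. To control a sum over neurons, we will project all of them onto one space of dimension at most $d+1$. The affine functions themselves will not do, because the inputs may be spread over many scales, so we first damp the outlying inputs. The next lemma is a population form of the coherence-reducing reweighting of \citet{Cohen:2015}. Its fixed-point equation is that of an $M$-estimator of scatter \citep{Maronna:1976}.

\begin{lemma}\label{lem-weights}
For every $P$ and every $\delta>0$ there is a measurable $\omega:\R^d\to[0,1]$ with $\E(1-\omega)\le(d+1)\delta$ such that, for every affine function $u$,
\[
\sup_x|\sqrt{\omega(x)}\,u(x)|\ \le\ \nu(u):=\|\sqrt\omega\,u\|/\sqrt\delta\ <\ \infty .
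\]
\end{lemma}

\begin{proof}
Put $\xi=(x,1)$. Work in the linear span of the support of $\xi$, and set $\omega=0$ outside it. For $S\succ0$ define
\[
q_S=\xi^\top S^{-1}\xi,\qquad F(S)=\frac1\delta\,\E\,\frac{\xi\xi^\top}{1+q_S}.
\]
By Cauchy--Schwarz, $\xi\xi^\top/(1+q_S)\preceq S$, so $F(S)$ is finite. Also $F(S)\succ0$, and $S\preceq S'$ implies $F(S)\preceq F(S')$. As $s\to\infty$,
\[
s^{-1}\operatorname{tr}F(sI)=\delta^{-1}\E\{|\xi|^2/(s+|\xi|^2)\}\to0 .
\]
Hence $F(S_0)\preceq S_0$ for some $S_0=sI$, and the iterates $S_{t+1}=F(S_t)$ decrease to a limit $S\succeq0$. The functions $1/(1+q_{S_t})$ decrease to a limit $\omega$. Dominated convergence gives $S=\delta^{-1}\E(\omega\xi\xi^\top)$, and passing to the limit pointwise gives $\omega\xi\xi^\top\preceq S$. This is the asserted inequality. Finally,
\[
\E\frac{q_{S_t}}{1+q_{S_t}}=\delta\operatorname{tr}(S_t^{-1}S_{t+1})\le(d+1)\delta ,
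\]
and the left side tends to $\E(1-\omega)$.
\end{proof}

\noindent By Markov's inequality, $P(\omega<1/2)\le2(d+1)\delta$. If $\delta\ge2C_0(d+1)(\log n)/n$, then (F2), applied to the functions $\sqrt\omega\,u$ with $\nu(u)=1$, shows that with probability at least $1-n^{-2}$,
\begin{equation}\label{eq-iso}
\|\sqrt\omega\,u\|_n^2\ge\delta\,\nu(u)^2/4\qquad\text{for all affine }u .
\end{equation}

The absence of a dead zone enters through the following lemma. Playing a normalized position of the data against a spectral norm is in the spirit of \citet{Forster:2002}.

\begin{lemma}\label{lem-count}
Suppose that $\operatorname{sign}(t)\,\sigma(\zeta+t)\ge c\min(1,|t|)$ for some $c>0$ and all $t$. If \eqref{eq-iso} holds, then every $\theta\in\Theta(\Lambda)$ satisfies
\[
\sum_k\min\{1,\nu(z_k-\zeta)^2\}\le\frac{4\Lambda(d+1)}{c^2\delta}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection in $L^2(P_n)$ onto $\{\sqrt\omega\,u:u\text{ affine}\}$. Summing Lemma~\ref{lem-hessian}(i) over an orthonormal basis of this space gives $\sum_k\|\Pi\sigma(z_k)\|_n^2\le\Lambda(d+1)$.

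Fix $k$, put $u=z_k-\zeta$, and suppose that $\nu=\nu(u)>0$. The function $\varphi=\sqrt\omega\,u/\nu$ satisfies $|\varphi|\le1$, $u\varphi\ge0$ and $|u|\ge\nu|\varphi|$. Therefore, pointwise,
\[
\sigma(z_k)\,\varphi\ \ge\ c\min(1,\nu|\varphi|)\,|\varphi|\ \ge\ c\min(1,\nu)\,\varphi^2 .
\]
It follows that $\|\Pi\sigma(z_k)\|_n\ge c\min(1,\nu)\|\varphi\|_n\ge c\min(1,\nu)\sqrt\delta/2$.
\end{proof}

A flat network thus has a limited number of large neurons, together with any number of small ones whose total size is bounded. The last lemma handles such sums, by covering the first part and using the usual $\ell^1$ bound \citep{Neyshabur:2015} for the second.

\begin{lemma}\label{lem-mixed}
Fix a measurable $A\subset\R^d$ and numbers $T\ge0$ and $H,V\ge1$. Let $\mathcal G$ be a class such that $\{[g]_{T+1}:g\in\mathcal G\}$ has, on any $n$ points, a $(1/n)$-cover in the supremum norm of size at most $e^H$. Let $\Psi$ be a class of pseudo-dimension at most $V$ whose members satisfy $|\psi|\le1$ and $\|\psi\|^2\le\tau$, where $\tau\ge V(\log n)/n$. Let $\mathcal F$ consist of all $g+\sum_kc_k\psi_k$ with $g\in\mathcal G$, $\psi_k\in\Psi$ and $\sum_k|c_k|\le T$. Then, for an absolute constant $C$,
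\[
\E\sup_{f\in\mathcal F}\big|(P-P_n)(\one_A\ell_f)\big|\le C\sqrt{\frac{P(A)H}{n}}+CT\sqrt{\frac{\tau V\log n}{n}} .
\]
\end{lemma}

\begin{proof}
We use the standard symmetrization, contraction, bounded differences and maximal inequalities \citep{Boucheron:2013}. Symmetrize with independent signs $\epsilon_i$, condition on the sample, and let $n_A$ be the number of inputs in $A$. Since $h=\sum_kc_k\psi_k$ satisfies $|h|\le T$, replacing $g$ by $[g]_{T+1}$ leaves the loss unchanged. The loss is $4$-Lipschitz in the prediction, so passing to the cover costs at most $4n_A/n^2$.

For each $g$ in the cover and each choice of sign, consider
\[
Z=\sup_h\ \pm\frac1n\sum_i\epsilon_i\one_A(x_i)\,\ell_{g+h}(x_i,y_i).
\]
By contraction, its conditional mean is at most $4T\mathcal R$, where $\mathcal R=\E_\epsilon\sup_\psi|\ip{\epsilon}{\psi}_n|$. By bounded differences, it is sub-Gaussian about that mean with variance proxy $16n_A/n^2$. The largest of these at most $2e^H$ variables therefore has conditional mean at most $4T\mathcal R+C\sqrt{n_AH}/n$.

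By (F1), $\mathcal R\le C\sqrt{V(\log n)/n}\,\sup_\psi\|\psi\|_n+C/n$. By (F2), $\E\sup_\psi\|\psi\|_n^2\le C\tau$. Taking expectations and using $\E n_A=nP(A)$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}

\begin{proof}[Proof of part (a)]
After reflecting the argument of $\sigma$ if necessary, one of two cases holds. Either $\sigma(z)\to0$ as $z\to-\infty$, or $\sigma$ vanishes on a bounded interval $(s_1,s_2)$ and is nonzero immediately to its right. We use the preactivations
\[
z_i(x)=z_*-T(1-x_i^\top x),\qquad i=1,\dots,n,
\]
where $0<|\sigma(z_*)|\le1$ and $\sigma$ is $C^2$ near $z_*$. Let $\Delta=\min_{i\ne j}(1-x_i^\top x_j)>0$.

In the first case, fix $z_*$ and let $T\to\infty$. Since $\sigma''$ is bounded, $\sigma'$ also tends to zero at $-\infty$. The matrices $(\sigma(z_i(x_j)))$ and $(\sigma'(z_i(x_j)))$ then converge to $\sigma(z_*)I$ and $\sigma'(z_*)I$. In the second case, take $T=(s_2-s_1)/3$ and $z_*\in(s_2,s_2+T\Delta)$. Then the two matrices equal these limits exactly.

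Set $\beta=0$ and use $M=\lceil\sigma(z_*)^{-2}\rceil$ copies of each neuron, so that $1\le M\sigma(z_*)^2\le2$. The interpolation equations have a solution $v_i=y_i/\{M\sigma(z_*)\}+o(1)$. At an interpolant, the nonzero eigenvalues of $\nabla^2L$ are those of the matrix with entries
\[
\frac1n\nabla_\theta f(x_i)^\top\nabla_\theta f(x_j)=\frac1n\Big[1+\one\{i=j\}\big\{M\sigma(z_*)^2+2Mv_i^2\sigma'(z_*)^2\big\}\Big]+o(1).
\]
Hence we can arrange that $\lmax(\nabla^2L)\le1+(3+2\kappa^2)/n$. For the last assertion, let $x$ be uniform on the sphere and let $y$ be an independent fair sign. The interpolant has $P_n\ell_f=0$, whereas every $f$ has $P\ell_f\ge1$.
\end{proof}

\begin{proof}[Proof of part (b)]
Constants depend only on $\sigma$. Write $V=V(1)$ and $\gamma=C_0V(\log n)/n$. We may assume that $\Lambda^2d^2V(\log^3n)/n$ is below a small constant, since otherwise the bound is trivial.

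Because $\sigma$ is piecewise monotone and has no dead zone, all its zeros are isolated and $|\sigma|$ is bounded away from zero in both tails. If $\sigma$ has no zero, then it has constant sign and $|\sigma|\ge c>0$. Lemma~\ref{lem-hessian}(i) with $\varphi=1$ bounds the width by $\Lambda/c^2$, and Lemma~\ref{lem-mixed} with $T=0$ gives the result.

Otherwise $\sigma$ has exactly one zero $\zeta$. Replacing $\sigma$ by $-\sigma$ if necessary, the hypothesis of Lemma~\ref{lem-count} holds, and there are $a>0$ and $\varrho\in(0,1]$ with $\sigma'\ge a$ wherever it exists in $[\zeta-\varrho,\zeta+\varrho]$. Put $u_k=z_k-\zeta$.

\medskip\noindent\emph{Step 1: a partition of the input space.}
Choose $c_0>0$ with $4c_0(a+\kappa)\le a/2$. Let $\delta_j=2^{-j}c_0/(d+1)$ for $0\le j\le J$, where $J$ is the last index with $\delta_J\ge2\gamma$. Then $J\le C\log n$. Let $\omega_j$ and $\nu_j$ be given by Lemma~\ref{lem-weights} for $\delta_j$, and set
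\[
\Omega_j=\{\omega_j\ge1/2\},\qquad A_j=\Omega_j\setminus(\Omega_0\cup\dots\cup\Omega_{j-1}).
\]
These sets are nonrandom, and $P(A_j)\le Cd\,\delta_j$ for every $j$. The complement of their union has probability at most $2(d+1)\delta_J\le Cd\gamma$, so it contributes at most $Cd\gamma$ to the expected gap.

We work on the event that the following three statements hold:
\begin{itemize}
\item inequality \eqref{eq-iso} is true at every level $j\le J$;
\item $P_n(\Omega_0^c)\le4c_0$;
\item with $U=\sqrt{n\Lambda}$, every affine $z$ with $\max_i|\sigma(z(x_i))|\le U$ has $P(|\sigma(z)|>U)\le2\gamma$.
\end{itemize}
The second follows from Hoeffding's inequality, and the third from (F2) applied to the indicators of $\{\pm\sigma(z)>U\}$. The event fails with probability at most $C/n$.

\medskip\noindent\emph{Step 2: three kinds of neurons.}
Let $\theta\in\Theta(\Lambda)$. Call neuron $k$ \emph{free} if $\nu_0(u_k)>\varrho/2$. By Lemma~\ref{lem-count}, at most $K_*=\lceil C\Lambda d^2\rceil$ neurons are free. Any other neuron has $|u_k|\le\sqrt2\,\nu_0(u_k)\le\varrho$ on $\Omega_0$, so $P_n\sigma'(z_k)\ge a(1-4c_0)-4c_0\kappa\ge a/2$. Lemma~\ref{lem-hessian}(ii) gives
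\begin{equation}\label{eq-outer}
\sum_{k\text{ not free}}v_k^2\le C\Lambda .
\end{equation}
Now fix a level $j$. Call a neuron that is not free \emph{steep} if $\nu_j(u_k)>1$, and \emph{mild} otherwise. By Lemma~\ref{lem-count}, the number of steep neurons and the sum of $\nu_j(u_k)^2$ over the mild neurons are both at most $K_j=C\Lambda d/\delta_j$. Although $K_j$ grows with $j$, the set $A_j$ shrinks at the same rate:
\begin{equation}\label{eq-balance}
P(A_j)\,K_j\le C\Lambda d^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the gap on $A_j$.}
Define
\[
g=\beta+\sum_{\text{free}}v_k\sigma(z_k)+\sum_{\text{steep}}v_k[\sigma(z_k)]_U,\qquad
h=\one_{A_j}\sum_{\text{mild}}v_k\sigma(z_k).
\]
By Lemma~\ref{lem-hessian}(i), $g+h=f_\theta$ at every sample point in $A_j$. By Step 1 and \eqref{eq-balance}, the part of $A_j$ on which they differ has probability at most
\[
\min\{P(A_j),2K_j\gamma\}\le\sqrt{2P(A_j)K_j\gamma}\le C\sqrt{\Lambda d^2\gamma}.
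\]

We apply Lemma~\ref{lem-mixed} to $g+h$. On $A_j$ we have $|\sigma(z_k)|\le\kappa|u_k|\le\sqrt2\,\kappa\,|\sqrt{\omega_j}\,u_k|$. Mild neurons with $\nu_j(u_k)=0$ therefore vanish there. For the others, the function
\[
\psi_k=\frac{\one_{A_j}\,\sigma(z_k)}{\sqrt2\,\kappa\,\nu_j(u_k)}
\]
satisfies $|\psi_k|\le1$ and $\|\psi_k\|^2\le\delta_j$, and it lies in a nonrandom class of pseudo-dimension at most $V$. By \eqref{eq-outer} and Cauchy--Schwarz, we may take $\tau=\delta_j$ and $T=C\Lambda\sqrt{d/\delta_j}$.

The quantities $T$, $U$, $K_j$ and the outer weights of the steep neurons are all bounded by a fixed power of $n$. To cover the possible functions $[g]_{T+1}$, cover each steep term to accuracy $1/(2nK_j)$, using a grid for $v_k$ and (F1) for $[\sigma(z_k)]_U$. The remaining part of $g$ is a network of width at most $K_*$. It can be truncated at a fixed power of $n$ without changing $[g]_{T+1}$, and then covered to accuracy $1/(2n)$ by (F1). Thus we may take $H=C\{V(K_*)+K_jV\}\log n$.

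By Lemma~\ref{lem-mixed} and \eqref{eq-balance}, the contribution of $A_j$ to the expected gap is at most
\[
C\sqrt{\frac{\{V(K_*)+\Lambda d^2V+\Lambda^2dV\}\log n}{n}} .
\]
Summing over the $J+1\le C\log n$ levels proves the theorem.
\end{proof}

\section{Flatness with Leaky ReLU}
\label{sec-leaky}

We now specialize to
\[
\sigma(z)=\alpha z+(1-\alpha)z_+,\qquad 0<\alpha\le1/2 .
\]
This activation has no dead zone, but it acquires one in the limit $\alpha=0$. We determine how the gap depends on the leak $\alpha$, along with $d$ and $\Lambda$. In this section $C$ denotes an absolute constant, and a subscript $r$ indicates dependence on an integer $r$ alone.

\subsection{Auxiliary Lemmas}

Homogeneity gives a sharper form of Lemma~\ref{lem-count}.

\begin{lemma}\label{lem-size}
Let $\omega:\R^d\to[0,1]$ be arbitrary and let $\theta\in\Theta(\Lambda)$. Put $\tilde z_k=\sqrt\omega\,z_k$ and $s_k^2=\alpha^2\|\tilde z_k\|_n^2+\alpha\|(\tilde z_k)_+\|_n^2$. Then
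\[
\sum_k|v_k|\,s_k\le\Lambda\sqrt{2(d+1)}/\alpha .
\]
\end{lemma}

\begin{proof}
We have $\ip{\sigma(\tilde z_k)}{\varphi}_n=\ip{\sigma(z_k)}{\sqrt\omega\,\varphi}_n$ and $\|\sqrt\omega\,\varphi\|_n\le\|\varphi\|_n$. With $\Pi$ as in the proof of Lemma~\ref{lem-count}, Lemma~\ref{lem-hessian}(i) therefore gives $\sum_k\|\Pi\sigma(\tilde z_k)\|_n^2\le\Lambda(d+1)$. If $\|\tilde z_k\|_n>0$, then
\[
\|\Pi\sigma(\tilde z_k)\|_n\ge\frac{\ip{\sigma(\tilde z_k)}{\tilde z_k}_n}{\|\tilde z_k\|_n}
=\alpha\|\tilde z_k\|_n+(1-\alpha)\frac{\|(\tilde z_k)_+\|_n^2}{\|\tilde z_k\|_n}\ge s_k ,
\]
where the last step follows by squaring. Hence $\sum_ks_k^2\le\Lambda(d+1)$. Since $\sigma'\ge\alpha$ and $\sigma''=0$, Lemma~\ref{lem-hessian}(ii) gives $\sum_kv_k^2\le2\Lambda/\alpha^2$. Apply Cauchy--Schwarz.
\end{proof}

For the lower bound we need interpolants that nearly exhaust this budget. \citet{Bubeck:2020} constructed interpolants of small total weight. Here the constraint is spectral, so the neurons must also be centered and spread over all directions. Our inputs are built from the polynomial codes of \citet{Kautz:1964}.

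Fix an integer $r\ge3$ and put $R=r+\lceil\log_2(1/\alpha)\rceil$. Let $D$ be a prime and $m$ a multiple of $D$ such that
\begin{equation}\label{eq-design}
R\le D\le d/(R+1),\qquad D/\alpha\le m\le D^r .
\end{equation}
Let $\mathcal S$ be a set of $m$ polynomials of degree less than $r$ over $\mathbb F_D$ that is closed under adding constants. Two distinct members agree at no more than $r-1$ points. For each $l$, the value $p(l)$ is equidistributed over $\mathbb F_D$ as $p$ ranges over $\mathcal S$. With $(e_a)$ the standard basis of $\R^D$, define the $N=mD$ unit vectors
\[
x_{p,j}=(e_{p(1)},\dots,e_{p(R)},e_j)/\sqrt{R+1},\qquad p\in\mathcal S,\ j\in\mathbb F_D,
\]
padded with zeros to lie in $\R^d$. Let $Q$ be the uniform distribution on them.

Let $g_{l,a}$, for $1\le l\le R$ and $a\in\mathbb F_D$, be independent Bernoulli$(\rho)$ bits, and put
\[
t_p=\sum_{l=1}^Rg_{l,p(l)},\qquad I_p=\one\{t_p=0\},\qquad\pi=\E I_p=(1-\rho)^R .
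\]
Choose $\rho\in(0,1/2]$ so that
\begin{equation}\label{eq-rho}
\alpha+(1-\alpha)\pi=4\alpha\rho R .
\end{equation}
A solution exists because the left side is larger at $\rho=0$ and is at most $2\alpha$ at $\rho=1/2$. It satisfies
\[
\rho\ge1/(4R),\qquad\alpha\le\pi\le4\alpha R .
\]
For the bound $\pi\ge\alpha$, use \eqref{eq-rho} if $\rho R\ge1/2$, and $\pi\ge1-\rho R$ otherwise.

\begin{lemma}\label{lem-dual}
Let $\eta=(24R)^{-r}\sqrt{\alpha/m}$. For every $y\in[-1,1]^{\mathcal S}$ there is a function $\chi$ of the bits such that $|\chi|\le1$ and $\E\{\chi\,(I_p-\pi)\}=\eta\,y_p$ for all $p\in\mathcal S$.
\end{lemma}

\begin{proof}
The vectors $(\E\{\chi(I_p-\pi)\})_p$ with $|\chi|\le1$ form a compact convex set. Its support function at $a$ is $\E|F|$, where $F=\sum_pa_p(I_p-\pi)$. It suffices to show that $\E|F|\ge\eta\sum_p|a_p|$.

Let $J_p$ be the indicator that $g_{l,p(l)}=0$ for all $l>r$, and let $W=\sum_pJ_p$. Condition on the bits with $l>r$. Then $F$ is a polynomial of degree at most $r$ in the remaining bits. In the orthonormal product basis, its coefficient on the index set $\{(l,p(l)):l\le r\}$ is $\pm a_pJ_p\{\rho(1-\rho)\}^{r/2}$, because this set determines $p$.

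A polynomial of degree at most $r$ in independent Bernoulli$(\rho)$ bits, with $\rho\le1/2$, satisfies $\|F\|_4\le(\sqrt3\,\rho^{-1/4})^r\|F\|_2$ \citep[Theorem~10.21]{ODonnell:2014}. By H\"older's inequality, $\|F\|_1\ge(\sqrt\rho/3)^r\|F\|_2$. Applying this conditionally, and then Cauchy--Schwarz, gives
\[
\E|F|\ge\Big(\frac{\rho}{3\sqrt2}\Big)^r\,\E\Big(\sum_pa_p^2J_p\Big)^{1/2}
\ge\Big(\frac{\rho}{3\sqrt2}\Big)^r\sum_p|a_p|\,\E\frac{J_p}{\sqrt W},
\]
with $0/0=0$. Let $\pi'=\E J_p\ge\alpha$. Distinct polynomials share at most $r-1$ bits, so
\[
\E(W\mid J_p=1)\le1+2^{r-1}m\pi'\le2^rm\pi'.
\]
By Jensen's inequality, $\E(J_p/\sqrt W)\ge\sqrt{\alpha/(2^rm)}$. Since $\rho/6\ge1/(24R)$, the claim follows.
\end{proof}

Given labels $y_{p,j}\in[-1,1]$, let $\chi_j$ be the function that Lemma~\ref{lem-dual} provides for $(y_{p,j})_p$. We define a random neuron. Draw the bits and an independent fair sign $\epsilon$. Given these, draw independent shifts $B_j$, $j\in\mathbb F_D$, as follows. With probability $(1+\epsilon\chi_j)/2$, choose $B_j$ uniformly from $\{3/4,-\rho R\}$. Otherwise set $B_j=1/4$. There is a linear function $z$ with
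\[
z(x_{p,j})=B_j-t_p ,
\]
and none of these values is zero.

\begin{lemma}\label{lem-neuron}
The random neuron satisfies $\E\{\epsilon\,\sigma(z(x_{p,j}))\}=(1-\alpha)\eta\,y_{p,j}/16$. For every $\varphi$ of unit norm in $L^2(Q)$,
\[
\E\ip{\sigma(z)}{\varphi}_Q^2\le C_r\alpha^2R^3/D,\qquad
\E\ip{\sigma'(z)}{|\varphi|}_Q^2\le C_r\alpha^2R^2 .
\]
\end{lemma}

\begin{proof}
For $b<1$,
\begin{equation}\label{eq-split}
\sigma(b-t_p)=\mu(b)-\alpha(t_p-\rho R)+(1-\alpha)\,b_+(I_p-\pi),
\end{equation}
where $\mu(b)=\alpha(b-\rho R)+(1-\alpha)\pi b_+$. By \eqref{eq-rho}, $\mu(1/4)=0$ and $\mu(3/4)=-\mu(-\rho R)=2\alpha\rho R$. Hence, given the bits and $\epsilon$, the variables $\mu(B_j)$ are independent and centered. The conditional mean of $(B_j)_+$ is $(5+\epsilon\chi_j)/16$. The first assertion now follows from \eqref{eq-split} and Lemma~\ref{lem-dual}.

For the other two we use the row-sum bound. If $F$ is a random function on a finite set with uniform measure, and the average of $|\E F(x)F(x')|$ over $x'$ is at most $\lambda$ for each $x$, then $\E\ip{F}{\varphi}^2\le\lambda\|\varphi\|^2$.

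Consider the three terms of \eqref{eq-split} with $b=B_j$. The first is bounded by $\alpha R$ and uncorrelated across $j$, so it has $\lambda\le\alpha^2R^2/D$. A polynomial $p$ agrees with a uniformly chosen $p'\in\mathcal S$ at $R/D$ of the points $1,\dots,R$ on average, so the second has $\lambda\le\alpha^2R/D$. The squared inner product of the third term with $\varphi$ is at most
\[
\frac1D\sum_j\Big\{\frac1m\sum_p(I_p-\pi)\,\varphi(x_{p,j})\Big\}^2 .
\]
For $p\ne p'$, the covariance of $I_p$ and $I_{p'}$ is zero if they share no bit. In all cases it is nonnegative and at most $\E I_pI_{p'}\le2^{r-1}\pi^2$. The row-sum bound thus applies for each $j$, with
\[
\lambda\le\frac\pi m+\frac RD\,2^{r-1}\pi^2\le\frac{C_r\alpha^2R^3}{D},
\]
by $m\ge D/\alpha$. Adding the three terms proves the second assertion.

Finally, $0\le\sigma'(z(x_{p,j}))\le\alpha+I_p$. For this majorant, $\lambda\le\alpha^2+2\alpha\pi+\pi/m+2^{r-1}\pi^2\le C_r\alpha^2R^2$.
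\end{proof}

\noindent Each neuron is active on a fraction of about $\alpha$ of the inputs. At that fraction the active side and the leaking side cost about the same, so a more extreme cut would save nothing.

\subsection{A Flat Interpolating Network}

Let $\nabla_{\!h}f$ denote the gradient with respect to all parameters other than $\beta$.

\begin{lemma}\label{lem-interp}
Under \eqref{eq-design}, for all labels $y_{p,j}\in[-1,1]$ and all $a>0$ there is a network with $f(x_{p,j})=a\,y_{p,j}$, with no preactivation vanishing at any $x_{p,j}$, and with
\[
\lmax\big(Q[\nabla_{\!h}f\,\nabla_{\!h}f^\top]\big)\le a\,G\sqrt{\alpha^3m/D},\qquad G=C_rR^{r+3}\ge1 .
\]
\end{lemma}

\begin{proof}
The pair $(\epsilon,z)$ takes finitely many values $(\epsilon_k,z^{(k)})$, with probabilities $q_k>0$. Put $M=16a/\{(1-\alpha)\eta\}$ and $\beta=0$, and set
\[
z_k=\big(q_kM\sqrt D\big)^{1/2}z^{(k)},\qquad v_k=\big(q_kM/\sqrt D\big)^{1/2}\epsilon_k .
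\]
By homogeneity and Lemma~\ref{lem-neuron}, $f=M\,\E\{\epsilon\,\sigma(z)\}=ay$ at the design points. The eigenvalue in question is the supremum of $|Q(\varphi\nabla_{\!h}f)|^2$ over $\varphi$ of unit norm in $L^2(Q)$. Since $|(x_{p,j},1)|^2=2$, it is at most
\[
\sup_\varphi\Big\{M\sqrt D\;\E\ip{\sigma(z)}{\varphi}_Q^2+\frac{2M}{\sqrt D}\,\E\ip{\sigma'(z)}{|\varphi|}_Q^2\Big\}\le\frac{C_rM\alpha^2R^3}{\sqrt D}.
\]
Substituting the values of $M$ and $\eta$ gives the claim.
\end{proof}

\subsection{Generalization and Memorization under Leaky ReLU}

\begin{theorem}\label{thm-leaky}
For all $d$, $n$, $\Lambda\ge1$ and $\alpha\in(0,1/2]$,
\[
\Gamma_n\le C\,\frac{\Lambda d}{\sqrt{\alpha^3n}}\,\sqrt{\log n}.
\]
Conversely, fix an integer $r\ge3$. If $d\ge d_r$, $\Lambda\ge4$, $\Lambda^2/\alpha^3\le d^{\,r-2}$ and $n\ge\Lambda^2d^2/\alpha^3$, then
\[
\Gamma_n\ge\frac{\Lambda d}{\sqrt{\alpha^3n}}\,(\log d)^{-C_r},
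\]
and this is attained with inputs on the unit sphere.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We may assume that $\Lambda^2d^2\log n\le\alpha^3n$. Let $\gamma=C_0(d+1)(\log n)/n$ and $\delta=\gamma/\alpha$. Take $\omega$ from Lemma~\ref{lem-weights}, and let $A=\{\omega\ge1/2\}$. The complement of $A$ has probability at most $Cd^2(\log n)/(\alpha n)$, which is within the claimed bound.

With probability at least $1-2n^{-2}$, inequality \eqref{eq-iso} holds, and so does (F2) for the functions $(\sqrt\omega\,u)_+$ with $\nu(u)\le1$. In the notation of Lemma~\ref{lem-size}, we then have
\[
\nu(z_k)\le\frac{2s_k}{\alpha\sqrt\delta},\qquad
\|(\tilde z_k)_+\|^2\le\frac{2s_k^2}{\alpha}+\gamma\,\nu(z_k)^2\le\frac{6s_k^2}{\alpha}.
\]
If $s_k=0$, then $z_k$ vanishes on $A$. Otherwise, the function $\psi_k=\one_A\,(z_k)_+\,\alpha\sqrt\delta/(3s_k)$ satisfies $|\psi_k|\le1$ and $\|\psi_k\|^2\le2\gamma$. It lies in a nonrandom class of pseudo-dimension at most $d+1$.

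On $A$, the network is an affine function plus a linear combination of the $\psi_k$. By Lemma~\ref{lem-size}, the absolute values of the coefficients sum to at most $T=C\Lambda\sqrt{d/\delta}/\alpha^2$. Apply Lemma~\ref{lem-mixed} with $\mathcal G$ the affine functions, $H=Cd\log n$ and $\tau=2\gamma$. Since $T\sqrt\tau\le C\Lambda\sqrt{d/\alpha^3}$, the upper bound follows.

\medskip\noindent\emph{Lower bound.} Here $R\le C_r\log d$. By Bertrand's postulate, there is a prime $D$ between $d/\{4(R+1)\}$ and $d/(R+1)$. Put $m=D\lfloor\Lambda^2/\alpha^3\rfloor$. For $d\ge d_r$, condition \eqref{eq-design} holds, and $N\le\min(n,d^r)$.

Let $x\sim Q$ and let $y$ be an independent fair sign. Let $n_x$ be the number of observations at $x$, and $Y_x$ the sum of their labels. By Chernoff's bound, with probability at least $1/2$,
\begin{equation}\label{eq-counts}
\max_xn_x\le C(n/N)\log N .
\end{equation}
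On this event, use Lemma~\ref{lem-interp} to realize $f(x)=a\operatorname{sign}(Y_x)$, where $\operatorname{sign}(0)=1$. The empirical law of the inputs is at most $C(\log N)Q$. We can therefore take $a=(\log d)^{-C_r}\le1/4$ so that $\lmax(P_n[\nabla_{\!h}f\nabla_{\!h}f^\top])\le\Lambda/4$. Including $\beta$ raises this eigenvalue by at most $1$.

The remaining part of the Hessian, $P_n[(f-y)\nabla_\theta^2f]$, is block diagonal over the neurons. The only nonzero entries of block $k$ couple $v_k$ to $(w_k,b_k)$, through the vector $P_n[(f-y)\sigma'(z_k)(x,1)]$. Its norm is at most $\sqrt2(1+a)<2$. Thus $\lmax(\nabla^2L)\le3+\Lambda/4\le\Lambda$. Also $L\le1$, so the network belongs to $\Theta(\Lambda)$.

Its gap equals $(2a/n)\sum_x|Y_x|$. Given inputs that satisfy \eqref{eq-counts}, Khintchine's inequality shows that the conditional mean of $\sum_x|Y_x|$ is at least
\[
\sum_x\sqrt{n_x/2}\ \ge\ \frac{n}{\sqrt{2\max_xn_x}}\ \ge\ \frac1C\sqrt{\frac{nN}{\log N}} .
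\]
Since $N\ge\Lambda^2D^2/(2\alpha^3)$, the lower bound follows.
\end{proof}

The networks in this lower bound need not be stationary. The same threshold, however, governs exact global minima. Let $N_*$ be the largest number of distinct points in $\R^d$ such that every labeling by $\pm1$ is interpolated by some member of $\Theta(\Lambda)$.

\begin{corollary}\label{cor-capacity}
Fix $r\ge3$. If $d\ge d_r$, $\Lambda\ge\Lambda_r$ and $\Lambda^2/\alpha^3\le d^{\,r-2}$, then
\[
\frac{\Lambda^2d^2}{\alpha^3}\,(\log d)^{-C_r}\ \le\ N_*\ \le\ C_r\,\frac{\Lambda^2d^2}{\alpha^3}\,\log d .
\]
\end{corollary}

\begin{proof}
For the lower bound, choose $D$ as above and $m=D\lfloor\Lambda^2/(4G^2\alpha^3)\rfloor$. Because $\alpha G\le C_r$, condition \eqref{eq-design} holds when $\Lambda\ge\Lambda_r$ and $d\ge d_r$. Lemma~\ref{lem-interp} with $a=1$ gives interpolants with $\lmax(\nabla^2L)\le1+\Lambda/2\le\Lambda$.

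For the upper bound, take $n\ge2(d+1)$ points with the stated property, and let $\Pi^\perp$ project orthogonally to the affine functions in $L^2(P_n)$. By Lemma~\ref{lem-size} with $\omega=1$, every labeling $y$ equals an affine function plus $\sum_kc_k\psi_k$. Here each $\psi_k$ is the positive part of an affine function, $\|\psi_k\|_n=1$, and $\sum_k|c_k|\le C\Lambda\sqrt{d/\alpha^3}$. Such functions are bounded by $\sqrt n$ on the points. Averaging over uniformly random labelings and using (F1) gives
\[
\frac12\le\E\|\Pi^\perp y\|_n^2\le C\Lambda\sqrt{\frac d{\alpha^3}}\;\E\sup_\psi|\ip{y}{\Pi^\perp\psi}_n|\le C\Lambda d\sqrt{\frac{\log n}{\alpha^3n}} .
\]
Solving for $n$ and using $\Lambda^2d^2/\alpha^3\le d^r$ completes the proof.
\end{proof}

\noindent For ReLU, $N_*$ is infinite whenever $d\ge2$ and $\Lambda>1$. Any positive leak makes it finite, and the cost of a small leak is cubic in $1/\alpha$.

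\section{Illustration with Common Activations}
\label{sec-illustration}

For piecewise linear activations, $V(K)=O(Kd\log(2Kd))$. For activations computed by a fixed number of arithmetic operations, comparisons and exponentials, $V(K)=O(K^4d^2)$; see \citet{Karpinski:1997} and \citet[Theorems~8.8 and~8.14]{Anthony:1999}. Table~\ref{tab} records the consequences.

\begin{table}[h]
\centering
\begin{tabular}{lcl}
\hline
Activation & Dead zone & Worst-case gap $\Gamma_n$\\
\hline
ReLU, GELU, SiLU, softplus, logistic & yes & at least $1$ for all large $n$\\
Leaky ReLU & no & $\Lambda d/\sqrt{\alpha^3n}$ (Theorem~\ref{thm-leaky})\\
Hard tanh & no & at most $\Lambda d^{3/2}/\sqrt n$\\
Tanh, ELU, SELU, softsign & no & at most $\Lambda^2d^5/\sqrt n$\\
\hline
\end{tabular}
\caption{Flat two-layer networks with $d\ge2$ and $\Lambda>1$. The last three rows omit constants and logarithmic factors.}
\label{tab}
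\end{table}

An exact calculation shows how two activations with the same function class can fall on opposite sides. Place labels $\pm1$ on $n$ points of the sphere, and fit them with one logistic neuron per point, using $z_i(x)=-T(1-x_i^\top x)$. As $T\to\infty$, the outer weights tend to $2y_i$, and the formula in the proof of Theorem~\ref{thm-main}(a) gives $\lmax\to1+3/(4n)$. Now write the same function as a tanh network. In the limit, each neuron takes the value $0$ at its own point and $-1$ at the others. Lemma~\ref{lem-hessian}(i) with $\varphi=1$ then gives $\liminf\lmax\ge(n-1)^2/n$. For $n=1000$, the same memorizing function has limiting curvature $1.00075$ in one parameterization and more than $998$ in the other.

\section{Discussion}
\label{sec-discussion}

For two-layer networks under Assumptions~\ref{asm-reg} and~\ref{asm-cross}, with $d\ge2$ and $\Lambda>1$, a bound on the largest Hessian eigenvalue implies distribution-free generalization exactly when the activation has no dead zone. The dependence on data geometry found for ReLU is therefore not a feature of flatness in general. Our upper bounds use only the Hessian blocks of the outer weights and the hidden biases, which is why the scale of the inputs never appears. They hold simultaneously at every iterate that lies in $\Theta(\Lambda)$. They do not assert that training reaches a small loss, and the negative results do not assert that it reaches a memorizing solution.

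Some condition like Assumption~\ref{asm-cross} is needed. The activation $\sigma(z)=z\min(|z|,1)$ is strictly increasing and has no dead zone, but its slope vanishes at its zero. Take any interpolant with the nonpolynomial activation $z|z|$ and nonzero preactivations on the sample. Multiply the preactivations by a small $t$, make $M=\lceil t^{-3}\rceil$ copies of each neuron, and divide the outer weights by $Mt^2$. The result interpolates with activation $\sigma$, and its curvature is $1+O(Mt^4+M^{-1}t^{-2})\to1$.

Three questions remain. We have not classified activations with degenerate zeros or with several isolated zeros. The powers of $d$ and $\Lambda$ for tanh and ELU come from general pseudo-dimension bounds, and we do not claim that they are sharp. Finally, Lemma~\ref{lem-count} uses the fact that all preactivations lie in one space of dimension $d+1$. This fails beyond the first hidden layer, so deeper networks require a different argument.

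\begin{thebibliography}{99}

\bibitem[Anthony and Bartlett(1999)]{Anthony:1999}
Anthony, M.~and Bartlett, P.~L.~(1999). \textit{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.

\bibitem[Boucheron, Lugosi, and Massart(2013)]{Boucheron:2013}
Boucheron, S., Lugosi, G., and Massart, P.~(2013). \textit{Concentration Inequalities}. Oxford University Press.

\bibitem[Bubeck et al.(2020)]{Bubeck:2020}
Bubeck, S., Eldan, R., Lee, Y.~T., and Mikulincer, D.~(2020). Network size and weights size for memorization with two-layers neural networks. \textit{Advances in Neural Information Processing Systems}, \textbf{33}.

\bibitem[Cohen et al.(2021)]{Cohen:2021}
Cohen, J.~M., Kaur, S., Li, Y., Kolter, J.~Z., and Talwalkar, A.~(2021). Gradient descent on neural networks typically occurs at the edge of stability. \textit{International Conference on Learning Representations}.

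\bibitem[Cohen et al.(2015)]{Cohen:2015}
Cohen, M.~B., Lee, Y.~T., Musco, C., Musco, C., Peng, R., and Sidford, A.~(2015). Uniform sampling for matrix approximation. \textit{Innovations in Theoretical Computer Science}.

\bibitem[Dinh et al.(2017)]{Dinh:2017}
Dinh, L., Pascanu, R., Bengio, S., and Bengio, Y.~(2017). Sharp minima can generalize for deep nets. \textit{International Conference on Machine Learning}.

\bibitem[Forster(2002)]{Forster:2002}
Forster, J.~(2002). A linear lower bound on the unbounded error probabilistic communication complexity. \textit{Journal of Computer and System Sciences}, \textbf{65}: 612--625.

\bibitem[Haussler(1992)]{Haussler:1992}
Haussler, D.~(1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. \textit{Information and Computation}, \textbf{100}: 78--150.

\bibitem[Hochreiter and Schmidhuber(1997)]{Hochreiter:1997}
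Hochreiter, S.~and Schmidhuber, J.~(1997). Flat minima. \textit{Neural Computation}, \textbf{9}: 1--42.

\bibitem[Karpinski and Macintyre(1997)]{Karpinski:1997}
Karpinski, M.~and Macintyre, A.~(1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \textit{Journal of Computer and System Sciences}, \textbf{54}: 169--176.

\bibitem[Kautz and Singleton(1964)]{Kautz:1964}
Kautz, W.~and Singleton, R.~(1964). Nonrandom binary superimposed codes. \textit{IEEE Transactions on Information Theory}, \textbf{10}: 363--377.

\bibitem[Liang et al.(2025)]{Liang:2025}
Liang, T., Qiao, D., Wang, Y.-X., and Parhi, R.~(2025). Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. \textit{Advances in Neural Information Processing Systems}, \textbf{38}. arXiv:2506.20779.

\bibitem[Liang et al.(2026)]{Liang:2026}
Liang, T., Cloninger, A., Parhi, R., and Wang, Y.-X.~(2026). Generalization below the edge of stability: The role of data geometry. \textit{International Conference on Learning Representations}. arXiv:2510.18120.

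\bibitem[Maronna(1976)]{Maronna:1976}
Maronna, R.~A.~(1976). Robust $M$-estimators of multivariate location and scatter. \textit{The Annals of Statistics}, \textbf{4}: 51--67.

\bibitem[Mulayoff, Michaeli, and Soudry(2021)]{Mulayoff:2021}
Mulayoff, R., Michaeli, T., and Soudry, D.~(2021). The implicit bias of minima stability: A view from function space. \textit{Advances in Neural Information Processing Systems}, \textbf{34}.

\bibitem[Nacson et al.(2023)]{Nacson:2023}
Nacson, M.~S., Mulayoff, R., Ongie, G., Michaeli, T., and Soudry, D.~(2023). The implicit bias of minima stability in multivariate shallow ReLU networks. \textit{International Conference on Learning Representations}.

\bibitem[Neyshabur, Tomioka, and Srebro(2015)]{Neyshabur:2015}
Neyshabur, B., Tomioka, R., and Srebro, N.~(2015). Norm-based capacity control in neural networks. \textit{Conference on Learning Theory}.

\bibitem[O'Donnell(2014)]{ODonnell:2014}
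O'Donnell, R.~(2014). \textit{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Qiao et al.(2024)]{Qiao:2024}
Qiao, D., Zhang, K., Singh, E., Soudry, D., and Wang, Y.-X.~(2024). Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes. \textit{Advances in Neural Information Processing Systems}, \textbf{37}. arXiv:2406.06838.

\bibitem[Vardhan, Taheri, and Mazumdar(2026)]{Vardhan:2026}
Vardhan, H., Taheri, H., and Mazumdar, A.~(2026). Flatness and generalization: Learning multi-index models with homogeneous neural networks. arXiv:2606.04429.

\bibitem[Wen, Li, and Ma(2023)]{Wen:2023}
Wen, K., Li, Z., and Ma, T.~(2023). Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. \textit{Advances in Neural Information Processing Systems}, \textbf{36}.

\bibitem[Wu, Ma, and E(2018)]{Wu:2018}
Wu, L., Ma, C., and E, W.~(2018). How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. \textit{Advances in Neural Information Processing Systems}, \textbf{31}.

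\bibitem[Wu and Su(2023)]{Wu:2023}
Wu, L.~and Su, W.~J.~(2023). The implicit regularization of dynamical stability in stochastic gradient descent. \textit{International Conference on Machine Learning}.

\end{thebibliography}
\end{document}
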